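\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{The number of points a copier can steal and the optimal index for several sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Answer-copying indices usually compare a suspect with one source, and their power is computed against a copier who reproduces a given set of answers. We ask how many points a student can gain undetected when he sees $r$ answer sheets and may use them in any way. Questions are drawn independently from a bank, every pattern of source answers has probability bounded away from zero, and no parametric model is imposed on the suspect. For fixed $r$, $N$ questions and a level $\alpha$ with $1\ll\log(1/\alpha)\ll N$, the worst-case undetectable gain is $(\sigma+o(1))\sqrt{2N\log(1/\alpha)}$, with $\sigma$ in closed form. An explicit index based on the sources' response probabilities attains this bound. If the questions fall into finitely many known types, a permutation version attains it without any response probabilities. Pairwise indices cannot give such a guarantee. In a simple nominal response model, a student who knows nothing can use three sources to gain a number of points proportional to $N$ while his sheet is, given the key, exactly independent of each source. Finally, with finitely many types and $r\sim\gamma\log N$ independent, identically distributed sources, we find the largest undetectable fraction of correct answers for every student and all but finitely many $\gamma$.

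\textbf{Key Words:} Answer Copying, Multiple Sources, Minimax Test, Square-Root Law, Massive Cheating.

\textbf{JEL Classification:} C12, D82, I20
\end{abstract}

\section{Introduction}

An institution that screens a multiple-choice exam for copying would like to trust the scores that pass the screen. The standard indices count the answers that a suspect shares with a source (Frary, Tideman, \& Watts, 1977; Wollack, 1997; Wesolowsky, 2000; van der Linden \& Sotaridona, 2006). Romero, Riascos, and Jara (2014) gave this practice a theoretical basis. They showed that, among tests based on the number of matches, rejecting for a large count is uniformly most powerful. They then proposed to detect massive cheating by testing all pairs in a room and applying the correction of Benjamini and Hochberg (1995).

That theory has three limitations. First, it needs the response distribution of the suspect. Second, the copier has one source and reproduces a fixed set of answers, whereas a student with several neighbors can compare their answers with each other and with what he knows. Third, it measures cheating in copied answers, and so does not say how much of an unflagged score may have been stolen. Other work studies the power of particular indices (Lewis \& Thayer, 1998; Zopluoglu \& Davenport, 2012), improves the ability estimate in the $\omega$ index (Maeda \& Zhang, 2017), extends similarity counts to groups (Eckerly, 2021), and obtains exact size by randomization (Lang, 2023). We know of no earlier result that determines the undetectable gain of an unrestricted copier.

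This article makes four contributions, in a model with independent questions. First, we find that gain. Suppose that the number of sources is fixed, that all their answer patterns have probability bounded away from zero, and that $1\ll\log(1/\alpha)\ll N$. Then some student can steal $(\sigma_*-o(1))\sqrt{2N\log(1/\alpha)}$ points unnoticed by any level $\alpha$ test, and an explicit index stops every student from stealing asymptotically more (Corollary \ref{cor:minimax}). The index does not count matches. From the suspect's sheet it uses only which answers are correct. With finitely many question types, a permutation version needs no response probabilities for any student. It attains the best worst-case constant at each regular response distribution of the suspect, so knowing these probabilities is of no first-order value (Theorems \ref{thm:lower} and \ref{thm:perm}).

Second, pairwise indices can fail completely. On a four-option exam, a student who knows nothing can turn three neighbors with 70\% accuracy into an expected score of 48.6\%, while every pairwise index has exactly its null distribution. In the same model, such a student can defeat all indices that examine $t$ sources if and only if he sees at least $2t+1$ (Theorem \ref{thm:pair}).

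Third, for finitely many types we characterize the additive grading rules that preserve honest expected scores and make copying unprofitable. The least variance they add is the square of the constant in the detection problem (Theorem \ref{thm:grade}).

Fourth, with finitely many types and $r\sim\gamma\log N$ independent and identically distributed sources, we show that the largest undetectable score of each student is the value of a linear program, except at finitely many $\gamma$. One test enforces this value for all students (Theorem \ref{thm:many}).

Several ingredients come from other fields. Square-root laws, and the likelihood ratio argument behind them, are known in covert communication (Bash, Goeckel, \& Towsley, 2013; Wang, Wornell, \& Zheng, 2016). Our index has the form of an augmented inverse probability weighted statistic (Horvitz \& Thompson, 1952; Robins, Rotnitzky, \& Zhao, 1994), and harmonic means arise as optimal weights in a related problem of Li and Li (2019). That an output can reveal a latent variable while being independent of each input is the principle of synergistic disclosure (Rassouli, Rosas, \& G\"und\"uz, 2019). Their independence is unconditional, whereas a copier needs independence given the latent key.

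Section 2 states the problem and bounds what any test can achieve. Section 3 constructs the indices that attain the bound, and Section 4 compares them with pairwise indices. Section 5 treats grading rules and Section 6 massive cheating. Section 7 concludes.

\section{Applying a likelihood ratio to stolen points}

We begin with a formal statement of the problem. The exam has $N$ questions with options $[n]=\{1,\dots,n\}$, $n\ge2$. Question $i$ has a \emph{type} $Z_i$, drawn from a distribution $\nu$ on a set $\cZ$. The type determines the correct option $\kappa(Z_i)$ and the response probabilities of all students.\footnote{In a nominal response model the type is the key together with the item parameters. Unless we say otherwise, $\cZ$ may be infinite. When it is finite, every type has positive probability.} We assume that $P(\kappa(Z_i)=y)=1/n$ for all $y$.

The suspect sees $r$ sources. Their answers to question $i$ form a \emph{pattern} $X_i\in\cX=[n]^r$ with distribution $p(\cdot|Z_i)$. We assume that
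\[
p(x|z)\ge\delta>0\qquad\text{for all }x,z.
\]
The sources need not be independent of one another.

Everything that the suspect can tell about question $i$ by himself is a signal $W_i$. It takes values in a finite set, has distribution $K(\cdot|Z_i)$, and is independent of $X_i$ given $Z_i$. We call $K$ his \emph{knowledge} and place no other restriction on it. The triples $(Z_i,X_i,W_i)$ are independent across questions. We write $(Z,X,W)$ for a generic triple and use bold letters for whole arrays. The suspect's best accuracy without copying is
\[
V(K)=\sum_w\max_y P(W=w,\kappa(Z)=y).
\]

A \emph{strategy} produces a sheet $\mathbf Y\in[n]^N$ as an arbitrary function of $\mathbf W$, $\mathbf X$ and an independent random variable $U$. It may depend on $\nu$, $p$, $K$ and the test. Put $C_i=\one\{Y_i=\kappa(Z_i)\}$. The score and the \emph{gain} are
\[
S=\sum_{i=1}^N C_i,\qquad G=S-NV(K).
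\]

A student is \emph{honest with response distribution} $Q$ if, given $(\mathbf Z,\mathbf X)$, his answers are independent with distributions $Q(\cdot|Z_i)$. The examiner observes $(\mathbf Z,\mathbf X,\mathbf Y)$. A test has level $\alpha$ if it rejects every honest student with probability at most $\alpha$. We write $L=\log(1/\alpha)$. Since many students are screened, the relevant levels are small. Limits in Sections 2 and 3 are taken with $\nu$ and $p$ fixed and
\begin{equation}\label{eq:regime}
N\to\infty,\qquad L\to\infty,\qquad L/N\to0.
\end{equation}

We now define the constant that governs the problem. For a distribution $\rho$ on $\cX$ let
\[
u_\rho(z,x)=1-\frac{\rho(x)}{p(x|z)},\qquad
\chi_z(\rho)=\sum_x\frac{\rho(x)^2}{p(x|z)}-1.
\]
Given $Z=z$, the variable $u_\rho(z,X)$ has mean zero and variance $\chi_z(\rho)$. For a function $a:\cZ\to[0,1]$ put $v=a(1-a)$ and
\begin{equation}\label{eq:sigma}
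\sigma^2(a)=\min_\rho\E[v(Z)\chi_Z(\rho)].
\end{equation}
If $\E v>0$, let $B(x)=\E[v(Z)/p(x|Z)]$. The objective equals $\sum_x\rho(x)^2B(x)-\E v$, so by the Cauchy--Schwarz inequality the minimizer and the minimum are
\begin{equation}\label{eq:closed}
\rho_a(x)=\frac{1/B(x)}{\sum_{x'}1/B(x')},\qquad
\sigma^2(a)=\frac1{\sum_x1/B(x)}-\E v.
\end{equation}
If $\E v=0$, then $\sigma(a)=0$ and we take $\rho_a$ uniform. Write $\rho_*$ and $\sigma_*$ for the values at $a\equiv1/2$. Since $v\le1/4$, we have $\sigma(a)\le\sigma_*$. Moreover $\sigma_*>0$ unless $X$ is independent of $Z$.

The \emph{success function} of $Q$ is $a(z)=Q(\kappa(z)|z)$. We call $Q$ \emph{regular} if its entries are bounded away from zero and
\begin{equation}\label{eq:regular}
\E\big[Q(y|Z)\one\{\kappa(Z)=y\}\big]>\E\big[Q(y|Z)\one\{\kappa(Z)=y'\}\big]\quad\text{for all }y\ne y'.
\end{equation}
In words, the option the student marks is more likely to be correct than any other.

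\begin{thm}\label{thm:lower}
Let $Q$ be regular with success function $a$, and assume \eqref{eq:regime}. There is a knowledge $K$, not depending on $N$, with the following properties.
\begin{enumerate}
\item An optimal honest strategy has response distribution $Q$.
\item For every $\theta\in(0,1)$ there are strategies, with response distributions tending to $Q$, under which
\[
G/\sqrt{2NL}\to\theta\sigma(a)\quad\text{in probability}
\]
and every sequence of level $\alpha$ tests rejects with probability tending to zero.
\end{enumerate}
The tests may depend on $\nu$, $p$, $Q$, $K$ and the strategies.
\end{thm}

The difficulty is that the copier does not observe the type, so he cannot perturb his answer probabilities in a type-dependent way at will. The next lemma shows that a student who is sometimes torn between two options can produce any small perturbation that obeys one linear condition per pattern.

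\begin{lemma}\label{lem:build}
Let $Q$ be regular. For each $x\in\cX$ let $D_x(y|z)$ be a bounded function with
\begin{equation}\label{eq:D}
\sum_yD_x(y|z)=0\ \text{ for all }z,\qquad \E\,D_x(\kappa(Z)|Z)=0.
\end{equation}
There are $\epsilon_0>0$ and a knowledge $K$ with $V(K)=\E\,Q(\kappa(Z)|Z)$ such that, for each $\epsilon\in[0,\epsilon_0]$, some strategy that treats the questions independently has
\[
P(Y_i=y\mid Z_i=z,X_i=x)=Q(y|z)+\epsilon D_x(y|z).
\]
For $\epsilon=0$ this strategy ignores the sources.
\end{lemma}

\begin{proof}
Fix $x$. We first find bounded functions $F^x_{yy'}=-F^x_{y'y}$ on $\cZ$ such that $\sum_{y'}F^x_{yy'}(z)=D_x(y|z)$ and all the numbers
\[
d_{yy'}=\E\big[F^x_{yy'}(Z)\big(\one\{\kappa(Z)=y\}-\one\{\kappa(Z)=y'\}\big)\big]
\]
vanish. Start with $F^x_{yy'}(z)=(D_x(y|z)-D_x(y'|z))/n$, which has the required row sums. The $d_{yy'}$ are symmetric, and $\sum_{y<y'}d_{yy'}=\E D_x(\kappa(Z)|Z)=0$. If $n=2$ we are done.

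Otherwise take distinct $y,y',y''$ and a real $\lambda$. Add $\lambda n\one\{\kappa(z)=y\}$ to $F^x_{yy'}$, $F^x_{y'y''}$ and $F^x_{y''y}$, and subtract it from their transposes. This preserves the row sums, raises $d_{yy'}$ by $\lambda$, lowers $d_{yy''}$ by $\lambda$, and changes no other unordered pair. Any two pairs of options are joined by a chain of overlapping pairs. We can therefore move all the $d_{yy'}$ onto one pair, where they add up to zero.

Now we define $K$. There is a signal $y$ for each option and a signal $(x,y,y')$ for each pattern and each ordered pair of distinct options. With $T_{yy'}(z)=1+\one\{\kappa(z)\in\{y,y'\}\}$, let
\begin{align*}
K((x,y,y')|z)&=\eta T_{yy'}(z)+\epsilon_0F^x_{yy'}(z),\\
K(y|z)&=Q(y|z)-\eta|\cX|\sum_{y'\ne y}T_{yy'}(z).
\end{align*}
By antisymmetry these numbers sum to one. By regularity we can choose $\eta>0$ so small that $K(y|z)>0$ and $y$ is the most likely key after signal $y$. Then choose $\epsilon_0>0$ with $\epsilon_0|F^x_{yy'}|<\eta/2$ throughout. This makes $K((x,y,y')|z)$ positive, and makes $y$ and $y'$ more likely than the other options after signal $(x,y,y')$. They are equally likely because $d_{yy'}=0$.

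The strategy answers $y$ after signal $y$. After signal $(x,y,y')$ it answers $y$ with probability $\frac12+\frac{\epsilon}{2\epsilon_0}\one\{X_i=x\}$, and $y'$ otherwise. Summing over the signals gives
\[
P(Y_i=y\mid z,x)=Q(y|z)+\frac{\epsilon}{2\epsilon_0}\sum_{y'\ne y}2\epsilon_0F^x_{yy'}(z)=Q(y|z)+\epsilon D_x(y|z).
\]
For $\epsilon=0$ the strategy ignores the sources and always marks a most likely key. Hence $V(K)=\E\,Q(\kappa(Z)|Z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $\sigma=\sigma(a)$, $u=u_{\rho_a}$, $\mu=\sigma^2/\E v$ and
\[
\Delta(y|z)=Q(y|z)\big(\one\{y=\kappa(z)\}-a(z)\big).
\]
Then $\sum_y\Delta(y|z)=0$ and $\Delta(\kappa(z)|z)=\sum_y\Delta(y|z)^2/Q(y|z)=v(z)$. Let $D_x(y|z)=\Delta(y|z)(u(z,x)+\mu)$. By \eqref{eq:closed}, for every $x$,
\[
\E D_x(\kappa(Z)|Z)=\E v-\rho_a(x)B(x)+\sigma^2=0.
\]
Lemma \ref{lem:build} therefore supplies $K$ and proves the first claim. If $\sigma=0$, honest play proves the second. Otherwise use the strategy of the lemma with $\epsilon=\theta\sigma^{-1}\sqrt{2L/N}$, which tends to zero.

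Since $u(z,X)$ has conditional mean zero, the copier's response distribution is $Q_\epsilon=Q+\epsilon\mu\Delta$, and his accuracy is $V(K)+\epsilon\sigma^2$. Thus $G$ has mean $N\epsilon\sigma^2=\theta\sigma\sqrt{2NL}$ and variance at most $N/4$. This gives the limit of $G$.

Let $P_1$ be the law of the data for this copier, and $P_0$ the law for an honest student with response distribution $Q_\epsilon$. The likelihood ratio of one question is $1+\epsilon g$, where
\[
g=\Delta(Y|Z)\,u(Z,X)/Q_\epsilon(Y|Z).
\]
For small $\epsilon$ the variable $g$ is uniformly bounded, $\E_0g=0$, and $\E_0g^2=\sigma^2+O(\epsilon)$. Hence
\[
\E_1\log(1+\epsilon g)=\E_0[(1+\epsilon g)\log(1+\epsilon g)]=\tfrac12\epsilon^2\sigma^2+O(\epsilon^3).
\]
Under $P_1$ the log likelihood ratio $\Lambda$ of the whole exam thus has mean $(\theta^2+o(1))L$ and variance $O(N\epsilon^2)=O(L)$. A level $\alpha$ test has power at most
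\[
P_1(\Lambda>\theta L)+e^{\theta L}\alpha.
\]
The first term tends to zero by Chebyshev's inequality, and the second equals $e^{-(1-\theta)L}$.
\end{proof}

\section{Optimal indices}

Both indices compare the score with a reweighted score that copying cannot raise. For a distribution $\rho$ on $\cX$ let
\[
S_\rho=\sum_{i=1}^NC_i\frac{\rho(X_i)}{p(X_i|Z_i)}.
\]
The weights simulate an exam on which the sources' patterns are drawn from $\rho$ whatever the question, so that there is nothing to learn from them.

\begin{lemma}\label{lem:score}
For every $\rho$, every knowledge $K$, every strategy and every $d>0$,
\[
\E S_\rho\le NV(K),\qquad P\big(S_\rho>NV(K)+2d\big)\le2e^{-2\delta^2d^2/N}.
\]
\end{lemma}

We recall two standard inequalities for this proof and the later ones.

\begin{thm}[Hoeffding, 1963; Boucheron, Lugosi, \& Massart, 2013, Theorem 2.10]\label{thm:tails}
Let $T$ be a sum of $m$ independent random variables.
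\begin{enumerate}
\item (Hoeffding) If each term lies in an interval of length $b$, then $P(T-\E T>d)\le e^{-2d^2/(mb^2)}$ for $d>0$. The same holds for a sample drawn without replacement from a population contained in such an interval.
\item (Bernstein) If the terms have mean zero and absolute value at most $b$, then $P(T>\sqrt{2\ell\,\Var T}+b\ell)\le e^{-\ell}$ for $\ell>0$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Lemma \ref{lem:score}]
Condition on $(\mathbf W,\mathbf X,U)$. The sheet is then fixed, and the types are independent. If $(W_i,X_i)=(w,x)$, then $Z_i$ has distribution $\nu(dz)K(w|z)p(x|z)/P(W=w,X=x)$. If also $Y_i=y$, the $i$th term of $S_\rho$ therefore has conditional mean
\[
\rho(x)\frac{P(W=w,\kappa(Z)=y)}{P(W=w,X=x)}\le
\psi(w,x):=\rho(x)\frac{\max_{y'}P(W=w,\kappa(Z)=y')}{P(W=w,X=x)}.
\]
Since $P(W=w,X=x)\ge\delta P(W=w)$, we have $0\le\psi\le1/\delta$ and $\E\psi(W,X)=V(K)$. This proves the first claim. The terms of $S_\rho$ also lie in $[0,1/\delta]$. For the second claim apply Hoeffding's inequality conditionally to $S_\rho$, and then unconditionally to $\sum_i\psi(W_i,X_i)$.
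\end{proof}

\subsection{$R$ index}

Suppose that $p$ is known, for instance from a calibrated model of the sources. Define
\[
R=\sum_{i=1}^N\Big(C_i-\frac12\Big)\Big(1-\frac{\rho_*(X_i)}{p(X_i|Z_i)}\Big).
\]
To find the critical value, hold $\mathbf Z$ and $\mathbf Y$ fixed and redraw the patterns independently from $p(\cdot|Z_i)$. Let $k^*$ be the smallest number that the redrawn index exceeds with probability at most $\alpha$. The test rejects when $R>k^*$. Put $\bar\sigma^2=(4N)^{-1}\sum_i\chi_{Z_i}(\rho_*)$.

\begin{thm}\label{thm:R}
The test rejects with probability at most $\alpha$ whenever $\mathbf Y$ is independent of $\mathbf X$ given $\mathbf Z$. For every $N$, every knowledge, every strategy and every $\beta\in(0,1)$,
\[
P\left(R\le k^*\ \text{ and }\ G>\bar\sigma\sqrt{2NL}+\frac{L+3\sqrt{N\log(3/\beta)}}{\delta}\right)\le\beta.
\]
\end{thm}

\begin{proof}
Under conditional independence the redrawn and the observed patterns have the same distribution given $(\mathbf Z,\mathbf Y)$. This proves the first claim. The redrawn index is a sum of independent centered terms bounded by $1/\delta$. Its variance is $N\bar\sigma^2$ for every sheet, because $(C_i-\frac12)^2=\frac14$. Bernstein's inequality gives $k^*\le\bar\sigma\sqrt{2NL}+L/\delta$. Next,
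\[
G=R+\big(S_{\rho_*}-NV(K)\big)+\frac12\sum_iu_{\rho_*}(Z_i,X_i).
\]
Take $d=\delta^{-1}\sqrt{N\log(3/\beta)}$. By Lemma \ref{lem:score} the second term exceeds $2d$ with probability at most $2\beta/3$. By Hoeffding's inequality the third exceeds $d$ with probability at most $\beta/3$.
\end{proof}

\begin{corollary}\label{cor:minimax}
Assume \eqref{eq:regime} and let $\varepsilon>0$. Uniformly over knowledges and strategies, the probability of passing the $R$ test with $G>(\sigma_*+\varepsilon)\sqrt{2NL}$ tends to zero. Conversely, there are a knowledge and strategies for which, under any level $\alpha$ tests, the probability of passing with $G>(\sigma_*-\varepsilon)\sqrt{2NL}$ tends to one.
\end{corollary}

\begin{proof}
We have $\bar\sigma\to\sigma_*$ in probability and $L+\sqrt N=o(\sqrt{NL})$, so the first claim follows from Theorem \ref{thm:R}. For the second, let $Q$ give probability $a_0\in(1/2,1)$ to the key and share the rest equally. It is regular, and $\sigma(a_0)=2\sqrt{a_0(1-a_0)}\,\sigma_*$. Apply Theorem \ref{thm:lower} with $a_0$ close to $1/2$ and $\theta$ close to one.
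\end{proof}

For example, let $n=4$ and let the type be the key. Suppose that the sources are independent, and that each marks the key with probability $0.7$ and each other option with probability $0.1$. We call this the \emph{running example}. Formula \eqref{eq:closed} gives $\sigma_*\approx0.49$, $0.84$ and $1.24$ for $r=1$, $2$ and $3$. For $r=1$ the index weights $C_i-\frac12$ by $9/14$ when the source is right and by $-3/2$ when the source is wrong.

\subsection{$\hat R$ index}

Now suppose that $\cZ$ is finite and that the examiner knows only the type of each question. Let $N_z$ be the number of questions of type $z$, and $N_{zx}$ the number of those with pattern $x$. If some $N_{zx}$ is zero, the test does not reject. Otherwise put $\hat\nu(z)=N_z/N$ and $\hat p(x|z)=N_{zx}/N_z$, and let $\hat a(z)$ be the suspect's fraction of correct answers in type $z$. Compute $\hat\rho$ and $\hat\sigma$ from $\hat\nu,\hat p,\hat a$ as in \eqref{eq:sigma} and \eqref{eq:closed}, and define
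\[
\hat R=\sum_{i=1}^N\big(C_i-\hat a(Z_i)\big)\hat u_i,\qquad
\hat u_i=1-\frac{\hat\rho(X_i)}{\hat p(X_i|Z_i)}.
\]
Permute the $C_i$ uniformly at random within each type. This changes neither $\hat a$ nor the $\hat u_i$. Let $\hat k$ be the smallest number that the permuted index exceeds with probability at most $\alpha$. The test rejects when $\hat R>\hat k$.

\begin{thm}\label{thm:perm}
Let $\cZ$ be finite. The $\hat R$ test has level $\alpha$ for all $N$, $\nu$ and $p$. Under \eqref{eq:regime}, for every $\varepsilon>0$,
\[
P\Big(\text{no rejection and }G>(\sigma(\hat a)+\varepsilon)\sqrt{2NL}\Big)\to0
\]
uniformly over knowledges and strategies.
\end{thm}

The copier of Theorem \ref{thm:lower} has $\hat a\to a$ in probability, and $\sigma$ is continuous. So this one test attains the constant $\sigma(a)$ at every regular response distribution, and a test designed for given $\nu$, $p$ and $Q$ cannot guarantee a smaller one.

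\begin{proof}
For an honest student the $C_i$ are independent given $(\mathbf Z,\mathbf X)$, and identically distributed within each type. The permutation test therefore has level $\alpha$.

For the second claim we may assume that all $\hat p(x|z)\ge\delta/2$. This event does not involve the suspect, and its probability tends to one. On it $|\hat u_i|\le b:=2/\delta$, and the definitions give
\begin{equation}\label{eq:ident}
\sum_{i:Z_i=z}\hat u_i=0,\qquad
\sum_i\hat a(Z_i)(1-\hat a(Z_i))\hat u_i^2=N\hat\sigma^2.
\end{equation}

First we bound $\hat k$ with the coupling of H\'ajek (1960). Hold the data fixed. Let $\mathbf C'$ be the permuted vector and $R'$ its index. Independently of $\mathbf C'$, draw independent $M_z\sim\mathrm{Binomial}(N_z,\hat a(z))$. In each type, flip uniformly chosen zeros or uniformly chosen ones of $\mathbf C'$ until there are $M_z$ ones. The result $\mathbf C''$ has independent $\mathrm{Bernoulli}(\hat a(Z_i))$ entries. By \eqref{eq:ident}, $R''=\sum_i(C''_i-\hat a(Z_i))\hat u_i$ has mean zero and variance $N\hat\sigma^2$.

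The number of flips is $H=\sum_z|M_z-N_z\hat a(z)|$. It is independent of $R'$, and $R''\ge R'-bH$. Also $\E H\le\frac12\sum_z\sqrt{N_z}\le\frac12\sqrt{|\cZ|N}$, so $H\le\sqrt{|\cZ|N}$ with probability at least $1/2$. Hence, for every $k$,
\[
P\big(R'>k+b\sqrt{|\cZ|N}\big)\le2P(R''>k).
\]
Bernstein's inequality with $\ell=L+\log2$ now yields
\begin{equation}\label{eq:khat}
\hat k\le\hat\sigma\sqrt{2N\ell}+b\ell+b\sqrt{|\cZ|N}.
\end{equation}
As $(\hat\nu,\hat p)\to(\nu,p)$, the objective in \eqref{eq:sigma} converges uniformly in $a$ and $\rho$. Thus $\hat\sigma-\sigma(\hat a)\to0$ in probability, uniformly over suspects, and \eqref{eq:khat} gives $\hat k\le(\sigma(\hat a)+o_P(1))\sqrt{2NL}$.

Next we bound the gain. Let $S_x$ be $S_\rho$ for the point mass $\rho$ at $x$. By \eqref{eq:ident},
\[
S-\hat R=\sum_x\hat\rho(x)\sum_i\frac{C_i\one\{X_i=x\}}{\hat p(x|Z_i)}
\le\max_xS_x+N\max_{z,x}\Big|\frac1{\hat p(x|z)}-\frac1{p(x|z)}\Big|.
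\]
The last term is $O_P(\sqrt N)$ and does not involve the suspect. Lemma \ref{lem:score} and a union bound give $\max_xS_x\le NV(K)+O_P(\sqrt N)$, uniformly over knowledges and strategies. So $G\le\hat R+O_P(\sqrt N)$. When the test does not reject we have $\hat R\le\hat k$, and the claim follows.
\end{proof}

\section{Comparison with pairwise indices}

The indices above use all $r$ sources together. In this section we show that this cannot be avoided. Let $\cZ$ be finite and let the sources be independent given the type.

Call a strategy \emph{$t$-invisible with response distribution} $Q$ if, for every set of at most $t$ sources, the joint law of the types, their sheets and $\mathbf Y$ is the one produced by an honest student with response distribution $Q$. Every statistic of those data then has exactly its null distribution, for every $N$. For $t=1$ this covers all person-fit statistics and all pairwise indices with given item parameters, including the conditional and unconditional versions of $\omega$.

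In the \emph{guessing model} the type is the key, and source $j$ knows it with probability $m_j\in(0,1)$ and otherwise guesses uniformly (compare van der Linden \& Sotaridona, 2004). This is a nominal response model with equally attractive distractors, and it contains the running example. A student \emph{knows nothing} if his signal is constant.

\begin{thm}\label{thm:pair}
Let $\cZ$ be finite, let the sources be independent given the type, and consider a student who knows nothing.
\begin{enumerate}
\item If $r\le2t$, every $t$-invisible strategy has expected score $N/n$.
\item In the guessing model with $r\ge2t+1$, some $t$-invisible strategy has an accuracy that exceeds $1/n$ and does not depend on $N$. Its response distribution also follows the guessing model.
\item Suppose that all sources answer type $z$ with distribution $\pi_z$, and that the $\pi_z$ are distinct. For every $t$ and every $Q$ with positive entries there is an $r_0$, not depending on $N$, such that for $r\ge r_0$ some strategy is $t$-invisible with response distribution $Q$.
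\end{enumerate}
\end{thm}

\begin{proof}
For the first claim, split the sources into sets $J$ and $J'$ of size at most $t$. Take two type vectors $\mathbf z$ and $\mathbf z'$. Run the strategy on sheets generated independently, from $\mathbf z$ for $J$ and from $\mathbf z'$ for $J'$. Every value of the sheets of $J$ has positive probability under $\mathbf z'$. Conditioning on these sheets and using invisibility, we find that $\mathbf Y$ has law $\prod_iQ(\cdot|z'_i)$. Conditioning instead on the sheets of $J'$ gives $\prod_iQ(\cdot|z_i)$. So $Q(\cdot|z)$ does not depend on $z$, and the accuracy is $1/n$.

For the other claims, take $2t+1$ disjoint groups of sources, and let $x^g$ be the answers of group $g$ to one question. Suppose that we have real functions $e_g$ with
\begin{equation}\label{eq:unbiased}
\sum_{z'}e_g(z'|x^g)=1,\qquad \E[e_g(z'|X^g)\mid Z=z]=\one\{z'=z\}.
\end{equation}
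Let $\mathrm{maj}(z_1,\dots,z_{2t+1})$ be the value that occurs at least $t+1$ times, or $z_1$ if there is none. Define
\[
q(y|x)=\sum_{z_1,\dots,z_{2t+1}}Q\big(y\mid\mathrm{maj}(z_1,\dots,z_{2t+1})\big)\prod_ge_g(z_g|x^g).
\]
Then $\sum_yq(y|x)=1$. Condition on $Z=z$ and on the answers of any $t$ sources. The groups remain independent, and at least $t+1$ of them contain none of these sources. Their factors average to $\one\{z_g=z\}$, which forces the majority to be $z$. The remaining factors sum to one. So the conditional mean of $q(y|X)$ is $Q(y|z)$. If $q\ge0$, using it independently on each question is thus $t$-invisible.

In the guessing model take groups of one source,
\[
e_j(z'|x^j)=\frac{\one\{x^j=z'\}-(1-m_j)/n}{m_j},
\]
and $Q(y|z)=\one\{y=z\}$. For small $\lambda>0$ the kernel $(1-\lambda)/n+\lambda q$ is nonnegative. It is $t$-invisible with response distribution $(1-\lambda)/n+\lambda\one\{y=z\}$. This proves the second claim.

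For the third, take groups of size $b$, and let $\hat z(x^g)$ be a maximum likelihood estimate of the type. The matrix $M_{zz'}=P(\hat z=z'\mid Z=z)$ tends to the identity as $b\to\infty$. For large $b$ the functions $e_g(z'|x^g)=(M^{-1})_{\hat z(x^g),z'}$ are therefore defined, and they satisfy \eqref{eq:unbiased}. Moreover,
\[
q(y|x)-Q\big(y\mid\mathrm{maj}(\hat z(x^1),\dots,\hat z(x^{2t+1}))\big)\to0
\]
uniformly in $x$ and $y$. Since $Q$ is positive, so is $q$ for large $b$.
\end{proof}

Here is an explicit strategy for three sources in the running example.
\begin{enumerate}
\item If all three agree, mark their option with probability $19/103$ and each other option with probability $28/103$.
\item If exactly two agree, mark their option with probability $97/103$ and each option that nobody chose with probability $3/103$.
\item If all three differ, mark the fourth option.
\end{enumerate}
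We check it in units of $1/10300$. If the first source is right, the copier is right with probability $49\cdot19+42\cdot97=5005$. If the first source marks a given wrong option, the copier is right with probability $49\cdot97+28+6\cdot3+2\cdot103=5005$, and he marks that wrong option with probability $19+18\cdot97=1765=(10300-5005)/3$. By symmetry the strategy is $1$-invisible, and its accuracy is $48.6\%$.

On 48 questions it raises the expected score from 12 to more than 23. The power of every pairwise index against it equals that index's type-I error rate, however long the exam. By Theorem \ref{thm:R}, the power of the $R$ index tends to one.

\section{Grading rules that prevent cheating}

An institution could also try to remove the incentive to copy. A \emph{grading rule} awards $h(Z_i,X_i,Y_i)\in\mathbb R$ points for question $i$. It is \emph{fair} if
\[
\sum_xp(x|z)h(z,x,y)=\one\{y=\kappa(z)\}\qquad\text{for all }z,y,
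\]
so that honest students keep their expected scores. It is \emph{copy-proof} if no knowledge $K$ and no strategy yield an expected total above $NV(K)$.

\begin{thm}\label{thm:grade}
Let $\cZ$ be finite. A grading rule is fair and copy-proof if and only if
\begin{equation}\label{eq:rule}
h(z,x,y)=\one\{y=\kappa(z)\}\frac{\rho(x)}{p(x|z)}+b(z,x),
\end{equation}
where $\rho$ is a probability distribution and $\sum_xp(x|z)b(z,x)=0$ for all $z$. For an honest student with success function $a$, the least variance that such a rule adds to the total score is $N\sigma^2(a)$.
\end{thm}

\begin{proof}
Rules of the form \eqref{eq:rule} are fair, and they are copy-proof by Lemma \ref{lem:score}. Conversely, let $h$ be fair and copy-proof. Fix a regular $Q$, a pattern $x$ and a function $D$ satisfying \eqref{eq:D}. Apply Lemma \ref{lem:build} with $D_x=\pm D$ and $D_{x'}=0$ for $x'\ne x$. By fairness the expected grade per question is
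\[
V(K)\pm\epsilon\sum_{z,y}\nu(z)p(x|z)h(z,x,y)D(y|z).
\]
The sum must therefore vanish for every such $D$. Hence, as a linear form in $D$, it is a combination of the linear forms in \eqref{eq:D}. This gives \eqref{eq:rule} with real numbers $\rho(x)$ and $b(z,x)$. Fairness at a wrong answer gives $\sum_xp(x|z)b(z,x)=0$, and at the right answer it gives $\sum_x\rho(x)=1$. A student who knows every key, and answers wrongly exactly when the pattern is $x$, earns $1-\rho(x)$ per question. So $\rho(x)\ge0$.

For an honest student write $h=C-(Cu_\rho-b)$, where $C$ indicates a correct answer. The bracket has mean zero given $(Z,Y)$, and $C$ is independent of $X$ given $Z$. Therefore
\[
\Var\,h-\Var\,C=\E(Cu_\rho-b)^2=\E[v(Z)\chi_Z(\rho)]+\E(au_\rho-b)^2.
\]
The minimum is $\sigma^2(a)$, attained at $\rho=\rho_a$ and $b=au_\rho$.
\end{proof}

\section{Massive cheating}

We first consider a room with many copiers. In the running example take 13 honest students and a Steiner triple system on them, that is, 26 triples such that each pair of students lies in exactly one. Add 26 students who know nothing. Each applies the three-source strategy of Section 4 to a different triple, with independent randomization.

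Two copiers share at most one source. Given the key and that source's answer, their answers are independent, and their distributions do not depend on that answer. So every pair among the 39 students has exactly the law of an honest pair, and all $39\cdot38=1482$ pairwise p-values that are valid for honest pairs remain valid. For $m$ valid p-values with arbitrary dependence, the Benjamini--Hochberg procedure at level $p^*$ makes a rejection with probability at most $p^*\sum_{k\le m}1/k$ (Benjamini \& Yekutieli, 2001). Here this is less than $8p^*$, for every $N$. Yet two thirds of the room are copying, which exceeds the 60\% threshold for a retake reported by Romero et al.\ (2014).

We now consider a copier with many sources. Let $\cZ$ be finite, and let the sources answer type $z$ independently with a common positive distribution $\pi_z$. We keep $\nu$ and the $\pi_z$ fixed and let $r$ grow, so $\delta$ is no longer fixed. For nonempty $A\subseteq\cZ$ define
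\[
\Gamma(A)=\min_\tau\max_{z\in A}\mathrm{KL}(\tau\|\pi_z),
\]
where $\tau$ ranges over distributions on $[n]$ and KL is the Kullback--Leibler divergence. Let $\tau(x)$ be the empirical distribution of the $r$ answers in $x$. It takes at most $(r+1)^n$ values, and each of them satisfies (Cover \& Thomas, 2006, Section 11.1)
\begin{equation}\label{eq:types}
(r+1)^{-n}e^{-r\mathrm{KL}(\tau\|\pi_z)}\le P(\tau(X)=\tau\mid Z=z)\le e^{-r\mathrm{KL}(\tau\|\pi_z)}.
\end{equation}

For $a\equiv1/2$, the number $1/B(x)$ is within constant factors of $\min_zp(x|z)$. So \eqref{eq:closed} and \eqref{eq:types} give $\sigma_*^2+\frac14=e^{r\Gamma(\cZ)+o(r)}$. This suggests that gains proportional to $N$ appear when $r$ is of order $\log N$, and the next theorem determines them.

Let $r/\log N\to\gamma\in(0,\infty)$. Call $A$ \emph{confusable} if $\gamma\Gamma(A)<1$. Call a response distribution $Q$ \emph{attainable} for $K$ if every confusable $A$ has a stochastic matrix $q_A$ with
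\begin{equation}\label{eq:local}
Q(y|z)=\sum_wK(w|z)q_A(y|w)\qquad\text{for all }z\in A,\ y\in[n].
\end{equation}
That is, on each confusable set $Q$ is a garbling of $K$ in the sense of Blackwell (1953). Let $V_\gamma(K)$ be the maximum of $\E\,Q(\kappa(Z)|Z)$ over attainable $Q$. This is a finite linear program.

The test is as follows. Let $f_z$ be the empirical distribution of the suspect's answers on type $z$. Let $f_{z\tau}$ be the same on the $N_{z\tau}$ questions with $Z_i=z$ and $\tau(X_i)=\tau$. Reject if, for some $z,\tau,y$ with $N_{z\tau}>0$,
\begin{equation}\label{eq:celltest}
|f_{z\tau}(y)-f_z(y)|>\sqrt{\frac{L+\log(2n|\cZ|(r+1)^n)}{2N_{z\tau}}}.
\end{equation}

\begin{thm}\label{thm:many}
In this setting, suppose that $\gamma\Gamma(A)\ne1$ for all $A$ and that $L\le N^{o(1)}$. The test \eqref{eq:celltest} has level $\alpha$, and the following hold for every fixed knowledge $K$.
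\begin{enumerate}
\item There are strategies with $S/N\to V_\gamma(K)$ in probability that every level $\alpha$ test rejects with probability at most $\alpha+o(1)$.
\item For every $\varepsilon>0$, the probability of passing \eqref{eq:celltest} with $S/N>V_\gamma(K)+\varepsilon$ tends to zero, uniformly over strategies.
\end{enumerate}
\end{thm}

\begin{proof}
For an honest student, condition on $\mathbf Z$, $\mathbf X$ and all the $f_z$. The answers in cell $(z,\tau)$ are then a sample without replacement from his answers on type $z$. Hoeffding's inequality and a union bound show that the level is $\alpha$.

For the first claim, let $Q$ and the $q_A$ solve the linear program. Choose $\eta>0$ such that $\gamma\Gamma(A)>1+\eta$ for every $A$ that is not confusable. Then the set
\[
A(\tau)=\{z:\gamma\,\mathrm{KL}(\tau\|\pi_z)\le1+\eta\}
\]
is empty or confusable. The student draws $Y_i$ from $q_{A(\tau(X_i))}(\cdot|W_i)$, independently across questions, and guesses if the set is empty. By \eqref{eq:local}, the distribution of $Y_i$ given $(Z_i,X_i)$ is exactly $Q(\cdot|Z_i)$ whenever $Z_i\in A(\tau(X_i))$. By \eqref{eq:types},
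\[
P\big(Z_i\notin A(\tau(X_i))\big)\le(r+1)^ne^{-r(1+\eta)/\gamma}=o(1/N).
\]
The data are thus within $o(1)$ in total variation of those of an honest student with response distribution $Q$. This proves the first claim.

For the second, fix a confusable $A$. Choose possible values $\tau_A$ of $\tau(X)$ that converge to a minimizer in the definition of $\Gamma(A)$. By \eqref{eq:types} there is a $c>0$ such that, for large $N$ and all $z\in A$,
\[
M_z:=\E N_{z\tau_A}\ge N^c.
\]
Let $I_w=\{i:\tau(X_i)=\tau_A,\ W_i=w\}$. Let $\hat q_A(\cdot|w)$ be the empirical distribution of the suspect's answers on $I_w$, or the uniform distribution if $I_w$ is empty. For $z\in A$ put
\[
J_{zw}=\sum_{i\in I_w}\one\{Z_i=z\},\qquad
\xi_{zwy}=\sum_{i\in I_w}\one\{Z_i=z\}\big(\one\{Y_i=y\}-\hat q_A(y|w)\big).
\]

Condition on $(\mathbf W,\mathbf X,U)$. The types with $i\in I_w$ are independent. They are also identically distributed, because $p(x|z)$ depends on $x$ only through $\tau(x)$. The brackets in $\xi_{zwy}$ are fixed, lie in $[-1,1]$ and sum to zero. So $\xi_{zwy}$ has conditional mean zero, and its conditional variance is at most the conditional mean of $J_{zw}$. Hence $\E\xi_{zwy}^2\le M_z$ for every strategy.

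The counts $J_{zw}$ and $N_{z\tau_A}$ are binomial, so $J_{zw}/M_z\to K(w|z)$ and $N_{z\tau_A}/M_z\to1$ in probability. Therefore, uniformly over strategies,
\[
f_{z\tau_A}(y)=\frac{\sum_w\big(J_{zw}\hat q_A(y|w)+\xi_{zwy}\big)}{N_{z\tau_A}}
=\sum_wK(w|z)\hat q_A(y|w)+o_P(1).
\]
In these cells the right side of \eqref{eq:celltest} tends to zero in probability. If the test does not reject, the distributions $f_z$ thus satisfy all the finitely many equations \eqref{eq:local} up to $o_P(1)$.

By compactness of the set of stochastic matrices, there is an $\eta'>0$ such that any $Q$ satisfying \eqref{eq:local} up to $\eta'$ has accuracy at most $V_\gamma(K)+\varepsilon/2$. Since $S/N=\sum_z\hat\nu(z)f_z(\kappa(z))$ and $\hat\nu\to\nu$ in probability, the second claim follows.
\end{proof}

If $\gamma\Gamma(\cZ)<1$, then $V_\gamma(K)=V(K)$, and no student can steal a positive fraction of the exam unnoticed. For a student who knows nothing, join two types when they form a confusable pair. Since subsets of confusable sets are confusable, \eqref{eq:local} says that $Q$ is constant on each connected component $\mathcal C$. Hence
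\[
V_\gamma=\sum_{\mathcal C}\max_yP(Z\in\mathcal C,\ \kappa(Z)=y).
\]
For a pair of types, $\Gamma$ is the Chernoff information (Cover \& Thomas, 2006, Section 11.9). In the running example it equals $-\log(2\sqrt{0.07}+0.2)\approx0.316$. The undetectable score of this student therefore jumps from 25\% to 100\% at about $3.17\log N$ sources.

\section{Conclusions}

With independent questions, a fixed number of sources and pattern probabilities bounded away from zero, the worst-case undetectable gain is $(\sigma_*+o(1))\sqrt{2N\log(1/\alpha)}$ in the regime \eqref{eq:regime}. The index that enforces this bound needs no model of the suspect's abilities. With finitely many question types it needs no response probabilities at all. Pairwise indices give no such protection once a student sees three sheets, and a multiple-testing correction does not repair them. For independent and identically distributed informative sources and finitely many types, $\sigma_*$ grows exponentially with the number of visible sheets. This gives a reason to seat students, or rotate subjects, so that few sheets can be seen.

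The results have limits. The constant $\sigma(a)$ is a worst case over what the student knows, and a particular student may be able to steal less. Our copiers know the response probabilities of the model. The null hypothesis also fails if a neighbor copies from the suspect, so a rejection does not establish who copied. Finally, although the size guarantees and the results of Sections 4 and 5 hold for every $N$, the optimality of the indices is asymptotic. The $\hat R$ index needs many questions per type and pattern, and we have not evaluated either index on real exams.

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Bash, B. A., Goeckel, D., \& Towsley, D. (2013). Limits of reliable communication with low probability of detection on AWGN channels. \emph{IEEE Journal on Selected Areas in Communications, 31}, 1921--1930.

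Benjamini, Y., \& Hochberg, Y. (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. \emph{Journal of the Royal Statistical Society B, 57}, 289--300.

Benjamini, Y., \& Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Annals of Statistics, 29}, 1165--1188.

Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics, 24}, 265--272.

Boucheron, S., Lugosi, G., \& Massart, P. (2013). \emph{Concentration inequalities}. Oxford University Press.

Cover, T. M., \& Thomas, J. A. (2006). \emph{Elements of information theory} (2nd ed.). Wiley.

Eckerly, C. (2021). Answer similarity analysis at the group level. \emph{Applied Psychological Measurement, 45}, 299--314.

Frary, R. B., Tideman, T. N., \& Watts, T. M. (1977). Indices of cheating on multiple-choice tests. \emph{Journal of Educational Statistics, 2}, 235--256.

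H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences, 5}, 361--374.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association, 58}, 13--30.

Horvitz, D. G., \& Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association, 47}, 663--685.

Lang, J. B. (2023). A randomization p-value test for detecting copying on multiple-choice exams. \emph{Journal of Educational and Behavioral Statistics, 48}, 296--319.

Lewis, C., \& Thayer, D. T. (1998). \emph{The power of the K-index (or PMIR) to detect copying} (Research Report RR-98-49). Educational Testing Service.

Li, F., \& Li, F. (2019). Propensity score weighting for causal inference with multiple treatments. \emph{Annals of Applied Statistics, 13}, 2389--2415.

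Maeda, H., \& Zhang, B. (2017). An iterative technique to improve test cheating detection using the omega statistic. \emph{International Journal of Testing, 17}, 55--73.

Rassouli, B., Rosas, F. E., \& G\"und\"uz, D. (2019). \emph{Data disclosure under perfect sample privacy}. arXiv:1904.01711.

Robins, J. M., Rotnitzky, A., \& Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association, 89}, 846--866.

Romero, M., Riascos, \'A., \& Jara, D. (2014). \emph{A derivation of the optimal answer-copying index and some applications}. arXiv:1409.7675.

van der Linden, W. J., \& Sotaridona, L. (2004). A statistical test for detecting answer copying on multiple-choice tests. \emph{Journal of Educational Measurement, 41}, 361--377.

van der Linden, W. J., \& Sotaridona, L. (2006). Detecting answer copying when the regular response process follows a known response model. \emph{Journal of Educational and Behavioral Statistics, 31}, 283--304.

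Wang, L., Wornell, G. W., \& Zheng, L. (2016). Fundamental limits of communication with low probability of detection. \emph{IEEE Transactions on Information Theory, 62}, 3493--3503.

Wesolowsky, G. O. (2000). Detecting excessive similarity in answers on multiple choice exams. \emph{Journal of Applied Statistics, 27}, 909--921.

Wollack, J. A. (1997). A nominal response model approach for detecting answer copying. \emph{Applied Psychological Measurement, 21}, 307--320.

Zopluoglu, C., \& Davenport, E. C. (2012). The empirical power and type I error rates of the GBT and $\omega$ indices in detecting answer copying on multiple-choice tests. \emph{Educational and Psychological Measurement, 72}, 975--1000.

\endgroup

\end{document}
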